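\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{\textsc{Theorem}}[section]
\newtheorem{lemma}{\textsc{Lemma}}[section]

\newcommand{\bbC}{\mathbb C}
\newcommand{\bbD}{\mathbb D}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Partial maxima of independent continuous processes: a Poisson clock approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an array of nonnegative continuous processes on a compact metric space, independent and identically distributed within each row. Dombry and Eyi-Minko proved that, under a regular variation condition, the partial maxima of the rows converge to a superextremal process in the Skorokhod $J_1$-topology. We give a short proof under the same assumptions, which uses no convergence of point processes and no tightness estimate. When a row is read with a Poisson clock, its partial maxima already form a superextremal process. The law of such a process depends continuously on its intensity, and the law of large numbers removes the clock. The same argument gives the joint convergence of any fixed number of upper order statistics.
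\end{abstract}

\noindent{\bf Key words:} partial maxima; superextremal process; Poissonization; regular variation; Skorokhod topology.\\
{\bf AMS Subject classification. Primary:} 60G70\ \ {\bf Secondary:} 60F17

\section{Introduction}

The functional limit theory of extremes begins with Lamperti \cite{L64}. He showed that if the normalized maximum of independent and identically distributed (i.i.d.) real variables has a nondegenerate limit law, then the partial maxima converge to an extremal process. Resnick \cite{R75} obtained this result from the convergence of point processes, and Weissman \cite{W76} treated further order statistics in the same way. This has become the usual method, see Resnick \cite{R87} and, for dependent sequences, Krizmani\'c \cite{K15}. The function-valued counterparts of extremal processes are the superextremal processes of Resnick and Roy \cite{RR94}.

This note concerns the limit theorem of Dombry and Eyi-Minko \cite{DE} for random functions. Let $\bbC^+$ be the space of nonnegative continuous functions on a compact metric space $T$, with the uniform norm $\|\cdot\|$. For each $n\geq1$, take a random element $X_n$ of $\bbC^+$ and i.i.d.\ copies $X_{1n},X_{2n},\dots$ of it, and put
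\[
\tilde M_n(u)=\max_{1\leq i\leq [nu]}X_{in},\quad u\geq 0,
\qquad\qquad \nu_n=n\,\bbP[X_n\in\cdot\,].
\]
Here $[\,\cdot\,]$ is the integer part. Maxima and suprema of functions are pointwise on $T$, and are $0$ for an empty family. The main result of \cite{DE} (Theorem 3.2 there) states that if $\nu_n$ converges to a measure $\nu$ away from the zero function, with no mass escaping to infinity, then $\tilde M_n$ converges in Skorokhod space to the superextremal process $S_\nu$ with intensity $\nu$.

The proof in \cite{DE} passes through the space of boundedly finite point measures over a state space that need not be locally compact. It quotes a Poisson limit theorem for $\sum_i\delta_{(X_{in},i/n)}$ in that space, namely Proposition 3.21 of \cite{R87} as extended by Davis and Mikosch \cite{DM08}. It then uses the atom-by-atom description of convergent point measures to show, by matching jumps, that the maximum functional is continuous at configurations with distinct time coordinates.

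We neither use nor reprove these results. Our starting point is the exact identity
\begin{equation}\label{eq:key}
\tilde M_n=Z_n\circ\lambda_n,\qquad Z_n\eqd S_{\nu_n},
\end{equation}
where $Z_n$ is obtained by letting the $X_{in}$ arrive at the times of a Poisson process of rate $n$, and the time change $\lambda_n$ tends to the identity by the law of large numbers. It remains to show that $S_{\nu_n}$ converges in law to $S_\nu$. Up to a deterministic error $\eps$, all these processes are running maxima of i.i.d.\ marks on \emph{one and the same} Poisson clock. Only the law of the marks depends on $n$, and its convergence is read off the hypothesis.

The devices involved are classical. Running a Markov chain with a Poisson clock, and removing the clock by the law of large numbers, is the method of the proof of Theorem 19.28 in Kallenberg \cite{K02}. Our process $S_{\nu_n}$ is a path version of the accompanying laws $\exp(-n(1-F_n))$ of max-infinite divisibility, see Balkema and Resnick \cite{BR77}. Random time changes of maxima of vectors are studied by Pancheva, Kolkovska and Jordanova \cite{PKJ07}, and small functions are also discarded in \cite{DE}. The contribution of this note is to show that these devices suffice for the full theorem.

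Section 2 recalls the hypothesis and the textbook facts that we need. Section 3 contains the proof, and Section 4 extends it to upper order statistics.

\section{Preliminaries on weak convergence and superextremal processes}

\subsection{Weak convergence and Skorokhod space}

We write $\Rightarrow$ for weak convergence and use the following facts, valid in separable metric spaces (see \cite[Sections 2 and 3]{B99} and \cite[Chapter 4]{K02}). Weak convergence can be tested on bounded $1$-Lipschitz functions. It is preserved by measurable maps that are continuous almost everywhere for the limit. If $Q_n\Rightarrow Q$ are probability measures, then $Q_n^{\otimes\bbN}\Rightarrow Q^{\otimes\bbN}$. If $\xi_n\Rightarrow\xi$ and $\eta_n$ tends in probability to a constant $a$, then $(\xi_n,\eta_n)\Rightarrow(\xi,a)$, whatever the dependence (Slutsky's lemma).

Let $\bbD=\bbD([0,\infty),\bbC^+)$ be the space of c\`adl\`ag paths. Let $\Lambda$ be the group of increasing homeomorphisms of $[0,\infty)$, with the topology of locally uniform convergence. Convergence $x_n\to x$ in the $J_1$-topology means that $x_n\circ\kappa_n\to x$ locally uniformly for some $\kappa_n\to\id$ in $\Lambda$. This topology is separable, its Borel $\sigma$-field is generated by the evaluations, and it is given by a metric $\rho$ with
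\begin{equation}\label{eq:rho}
\rho(x,y)\leq\sup_{u\geq0}\|x(u)-y(u)\|,
\end{equation}
see \cite[Sections 3.5 and 3.7]{EK86}. Composition is continuous from $\bbD\times\Lambda$ to $\bbD$. Indeed, if $x_n\to x$ as above and $\lambda_n\to\lambda$, then $\lambda_n^{-1}\to\lambda^{-1}$ by monotonicity. Hence $\sigma_n=\lambda_n^{-1}\circ\kappa_n\circ\lambda\to\id$, while $(x_n\circ\lambda_n)\circ\sigma_n=x_n\circ\kappa_n\circ\lambda\to x\circ\lambda$ locally uniformly.

\subsection{The regular variation condition}

The map $f\mapsto(\|f\|,f/\|f\|)$ identifies $\bbC_0^+=\bbC^+\setminus\{0\}$ with an open subset of $\overline\bbC_0^+=(0,\infty]\times\{s\in\bbC^+:\|s\|=1\}$, metrized by $|1/r-1/r'|+\|s-s'\|$. The hypothesis of \cite{DE} is the following.
\begin{itemize}
\item[(H)] The Borel measure $\nu$ on $\overline\bbC_0^+$ is finite on bounded sets and satisfies $\nu(\overline\bbC_0^+\setminus\bbC_0^+)=0$. Moreover $\nu_n\to\nu$ $\sharp$-weakly, that is, $\int h\,d\nu_n\to\int h\,d\nu$ for every bounded continuous $h$ on $\overline\bbC_0^+$ with bounded support.
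\end{itemize}
A possible atom of $\nu_n$ at $0$ plays no role in (H). We regard $\nu$ as a measure on $\bbC^+$ with $\nu(\{0\})=0$, and we write $\nu_\infty=\nu$ and $B_\eps=\{f\in\bbC^+:\|f\|>\eps\}$. All we need from (H) is that
\begin{equation}\label{eq:rv}
\sup_{1\leq n\leq\infty}\nu_n(B_\eps)<\infty
\qquad\text{and}\qquad
\int g\,d\nu_n\to\int g\,d\nu
\end{equation}
for every $\eps>0$ and every bounded continuous $g:\bbC^+\to\bbR$ vanishing outside $B_\eps$. To check this, take $h(r,s)=\min(1,(2r/\eps-1)_+)$, which equals $1$ on $B_\eps$. By (H), the finite measures $h\nu_n$ converge weakly to $h\nu$, so their masses are bounded. The function $g$, extended by $0$ where $r=\infty$, is bounded and continuous $\nu$-almost everywhere, and $gh=g$. This gives the limit in \eqref{eq:rv}.

\subsection{Superextremal processes}\label{sec:super}

Let $\mu$ be a measure on $\bbC^+$ that is finite on $\{0\}$ and on every $B_\eps$, and let $\ell$ be Lebesgue measure on $[0,\infty)$. The superextremal process with intensity $\mu$ is
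\[
S_\mu(u)=\sup\{Y_i:\ U_i\leq u\},\quad u\geq0,
\]
where $\sum_i\delta_{(Y_i,U_i)}$ is a Poisson point process with intensity $\mu\otimes\ell$. For $\eps>0$,
\begin{equation}\label{eq:cut}
(S_\mu(u)-\eps)_+=\max\{(Y_i-\eps)_+:\ Y_i\in B_\eps,\ U_i\leq u\}.
\end{equation}
Almost surely, the right side involves finitely many points on each bounded time interval, so it is a step process in $\bbD$. It differs from $S_\mu$ by at most $\eps$, uniformly in time and space. Letting $\eps\to0$ shows that $S_\mu$ is a random element of $\bbD$.

We use the restriction, mapping and marking theorems \cite[Chapters 2 and 5]{K93}. By the first two, restricting a Poisson point process to a measurable set, or applying a measurable map to its points, gives a Poisson point process with the restricted or image intensity. For the third, let $N$ be a unit-rate Poisson counting process with jump times $\Gamma_1<\Gamma_2<\cdots$. If $c>0$ and $V_1,V_2,\dots$ are i.i.d.\ with law $Q$ and independent of $N$, then $\sum_i\delta_{(V_i,\Gamma_i/c)}$ is Poisson with intensity $cQ\otimes\ell$. In particular,
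\begin{equation}\label{eq:mark}
\Big(\max_{i\leq N(cu)}V_i\Big)_{u\geq0}\eqd S_{cQ}.
\end{equation}

\section{Convergence of the maxima}

\subsection{The partial maxima process}

The following statement is Theorem 3.2 of \cite{DE}.

\begin{theo}\label{theo:main}
Under {\rm (H)}, $\tilde M_n\Rightarrow S_\nu$ in $\bbD([0,\infty),\bbC^+)$ with the $J_1$-topology.
\end{theo}

The proof applies \eqref{eq:mark} twice: with a fixed rate $c$ in the next lemma, and then with the rate $n$.

\begin{lemma}\label{lem}
Under {\rm (H)}, $S_{\nu_n}\Rightarrow S_\nu$ in $\bbD$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
Fix $\eps>0$ and a finite $c>\sup_{n\leq\infty}\nu_n(B_\eps)$. For $n\leq\infty$, let $\nu_n^\eps$ be the image of $\nu_n|_{B_\eps}$ under $f\mapsto(f-\eps)_+$, and define a probability measure $Q_n$ on $\bbC^+$ by
\[
cQ_n=\nu_n^\eps+\big(c-\nu_n(B_\eps)\big)\delta_0 .
\]
For bounded continuous $g$,
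\[
\int g\,dQ_n=g(0)+\frac1c\int\big[g((f-\eps)_+)-g(0)\big]\,\nu_n(df).
\]
The last integrand is bounded, continuous and zero outside $B_\eps$, so $Q_n\Rightarrow Q_\infty$ by \eqref{eq:rv}. By \eqref{eq:cut}, and because zero functions do not affect a maximum,
\begin{equation}\label{eq:pad}
(S_{\nu_n}-\eps)_+\eqd S_{\nu_n^\eps}\eqd S_{cQ_n},\qquad n\leq\infty.
\end{equation}

Let $F:\bbD\to\bbR$ be bounded and $1$-Lipschitz for $\rho$, and set
\[
G(y)=\bbE\, F\Big(\big(\max_{i\leq N(cu)}y_i\big)_{u\geq0}\Big),\qquad y\in(\bbC^+)^{\bbN}.
\]
Replacing $y$ by $y'$ moves the path inside $F$ by at most $\max_{i\leq N(ca)}\|y_i-y_i'\|$ on the time interval $[0,a]$. By dominated convergence, the bounded function $G$ is therefore continuous for the product topology, and so $\int G\,dQ_n^{\otimes\bbN}\to\int G\,dQ_\infty^{\otimes\bbN}$. By \eqref{eq:mark}, \eqref{eq:pad} and \eqref{eq:rho}, for all $n\leq\infty$,
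\[
\Big|\bbE F(S_{\nu_n})-\int G\,dQ_n^{\otimes\bbN}\Big|
=\big|\bbE F(S_{\nu_n})-\bbE F\big((S_{\nu_n}-\eps)_+\big)\big|\leq\eps .
\]
Thus $\limsup_n|\bbE F(S_{\nu_n})-\bbE F(S_\nu)|\leq2\eps$, and $\eps$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Take $N$ independent of the array and put
\[
Z_n(u)=\max_{i\leq N(nu)}X_{in},\quad u\geq 0.
\]
By \eqref{eq:mark}, with $c=n$ and $Q$ the law of $X_n$, we have $Z_n\eqd S_{\nu_n}$. Hence $Z_n\Rightarrow S_\nu$ by Lemma \ref{lem}.

Let $\Gamma\in\Lambda$ interpolate linearly between the values $\Gamma(0)=0$ and $\Gamma(i)=\Gamma_i$, $i\geq1$, and put $\lambda_n(u)=\Gamma(nu)/n$. Since $N(\Gamma(s))=[s]$ for all $s\geq0$, we have $Z_n\circ\lambda_n=\tilde M_n$, which is \eqref{eq:key}. By the strong law of large numbers, almost surely $\Gamma(s)/s\to1$ as $s\to\infty$. Then $\lambda_n\to\id$ pointwise, and locally uniformly by monotonicity. Slutsky's lemma gives $(Z_n,\lambda_n)\Rightarrow(S_\nu,\id)$, and the continuity of composition gives $\tilde M_n\Rightarrow S_\nu$.
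\end{proof}

\subsection{The spatial maximum}

Evaluation at $u=1$ yields Theorem 3.1 of \cite{DE}.

\begin{theo}\label{theo:space}
Under {\rm (H)}, $\max_{i\leq n}X_{in}\Rightarrow\sup_iY_i$ in $\bbC^+$, where $\sum_i\delta_{Y_i}$ is a Poisson point process with intensity $\nu$.
\end{theo}

\begin{proof}[Proof of Theorem \ref{theo:space}]
Almost surely, none of the points $(Y_i,U_i)$ defining $S_\nu$ has $U_i=1$. The processes \eqref{eq:cut} are then continuous at $u=1$, and so is their uniform limit $S_\nu$. The map $x\mapsto x(1)$ is $J_1$-continuous at such paths, so $\tilde M_n(1)\Rightarrow S_\nu(1)$. Finally, the $Y_i$ with $U_i\leq1$ form a Poisson point process with intensity $\nu$.
\end{proof}

\section{Upper order statistics}

One attraction of the point process method is that it also handles order statistics \cite[Theorem 5.1]{DE}. The present proof does too. For a finite or countable family $(y_i)_{i\in I}$ in $\bbC^+$, the pointwise $j$-th largest value, counted with multiplicity, is
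\[
m_j(y_i:i\in I)=\sup_{J\subset I,\ |J|=j}\ \min_{i\in J}y_i ,
\]
which is $0$ if $|I|<j$. Fix $r\geq1$, write $\mathbf m=(m_1,\dots,m_r)$, and give $(\bbC^+)^r$ the maximum norm.

\begin{theo}\label{theo:order}
Assume {\rm (H)}, and let $\sum_i\delta_{(Y_i,U_i)}$ be a Poisson point process with intensity $\nu\otimes\ell$. Then, in $\bbD([0,\infty),(\bbC^+)^r)$ with the $J_1$-topology,
\[
\big(\mathbf m(X_{in}:i\leq[nu])\big)_{u\geq0}\Rightarrow\big(\mathbf m(Y_i:U_i\leq u)\big)_{u\geq0}.
\]
\end{theo}

\begin{proof}[Proof of Theorem \ref{theo:order}]
Section \ref{sec:super} and the proofs of Lemma \ref{lem} and Theorem \ref{theo:main} use only three properties of the maximum:
\begin{itemize}
\item[i)] it is unchanged by relabelling the family or inserting zero functions;
\item[ii)] it commutes with $f\mapsto(f-\eps)_+$;
\item[iii)] for a finite family it is continuous on $T$, and it moves by at most $\max_i\|y_i-y_i'\|$ when $(y_i)$ is replaced by $(y_i')$.
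\end{itemize}
Each $m_j$ satisfies i), because a set $J$ containing the index of a zero function contributes $0$. It satisfies ii), because $z\mapsto(z-\eps)_+$ is continuous, nondecreasing and fixes $0$. It satisfies iii), because finite minima and maxima both do. The facts recalled on $\bbD$ hold equally for the state space $(\bbC^+)^r$. The same proofs therefore apply with $\mathbf m$ in place of the maximum and with $(\,\cdot-\eps)_+$ acting on each coordinate.
\end{proof}

\end{document}
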